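# Expected Free Energy Is the Bayes Optimal Advantage in Large Random POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Active inference scores an action by adding Shannon information gain to expected reward. Decision theory values information by the reward it later makes possible, and in general the two disagree. We prove that they agree in large random POMDPs with bounded branching, bounded rewards and a long horizon. At a diffuse belief, the value of an observation converges to an explicit constant times its information gain. Moreover, the Bayes optimal advantage function converges to that of an open-loop expected free energy (EFE) planner. The limit fixes the planner's temperature and requires one correction to its preferences, a charge for transition entropy. For deterministic dynamics we also compute the planner's optimality gap to leading order as a function of temperature. The leading term vanishes at the derived temperature.

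## 1 Introduction

Active inference describes an agent as selecting actions of low expected free energy (Friston et al., 2015). For a single step, and in units of reward, the objective at belief $b$ is

$$
-EFE(b,a)=\underbrace{R(b,a)}_{\text{Pragmatic value}}+\underbrace{\beta\, IG(b,a)}_{\text{Epistemic value}},
$$

where $IG$ is the mutual information between the next state and the next observation. A reward-maximizing agent also seeks information. What it will pay, however, is Howard's (1966) value of information, which depends on the whole task and need not be a function of $IG$.

Wei (2024) proposed that epistemic value is a substitute for this quantity. That paper casts EFE as a belief MDP with open-loop dynamics, bounds the cost of ignoring an observation by a multiple of $\sqrt{IG}/(1-\gamma)$, and argues that the bonus offsets this cost. The argument compares two upper bounds. It does not determine the optimality gap or the weight $\beta$, and it does not single out Shannon's measure. The proposal also cannot be exact in every POMDP, since an observation can be informative and useless. This leaves a question:

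*Does EFE arise from maximizing ordinary rewards in environments that were not designed to reward information?*

We give the following answer:

> *In a typical large POMDP, while the agent is uncertain, negative EFE is the Bayes optimal advantage function up to a constant.*

"Typical" refers to an ensemble in which states draw their rewards, likelihoods and successors independently. We first show that the optimal value is affine in the belief entropy, up to a logarithmic remainder. This remainder is larger than the value of any single observation, so the main step is to show that it barely changes under a belief update. It follows that the value of information is $\kappa\,IG+o(1)$ for an explicit price $\kappa$. The additive form of EFE, its use of Shannon information and its temperature all come out of the Bellman equation.

Earlier justifications are of a different kind. Da Costa et al. (2023) recover reward maximization in the limit where reward overwhelms the epistemic term. Nuijten et al. (2026) obtain EFE from variational inference, and Cooper and Velasquez (2026) treat it as a belief-dependent utility. Kandemir and Çelikok (2026) show that it can incur linear regret in the worst case. The value of information equals mutual information when payoffs are logarithmic (Kelly, 1956; Bernardo, 1979; see also Jiao et al., 2015), whereas our payoffs are arbitrary and bounded.

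Closest in technique are capacity per unit cost (Verdú, 1990), variable-length coding (Burnashev, 1976; Polyanskiy et al., 2011) and active hypothesis testing (Naghshvar and Javidi, 2013). They show that the total cost of identifying a hypothesis scales with its entropy, an idea that also motivates infotaxis (Vergassola et al., 2007). Our Theorem 4.2 is a control version of that principle. To our knowledge, the limit theorem for individual observations and actions, Theorem 5.1, is new.

## 2 Background

### 2.1 Partially Observable Markov Decision Process

We consider POMDPs with finite action and observation sets $\mathcal A$ and $\mathcal O$, dynamics $P(s',o|s,a)$, rewards $R(s,a)\in[0,1]$ and discount $\gamma$. The agent knows the model and sees only the observations. We call $T=1/(1-\gamma)$ the horizon.

Let $b^a$ be the predicted belief after action $a$, and let $b^{a,o}$ be the posterior after also seeing $o$. With $R(b,a)=\sum_s b(s)R(s,a)$, the Bayes optimal values satisfy (Kaelbling et al., 1998)

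$$
Q^*(b,a)=R(b,a)+\gamma\sum_oP(o|b,a)V^*(b^{a,o}),\qquad V^*(b)=\max_aQ^*(b,a).
$$

The advantage is $A^*=Q^*-V^*$. The value of the next observation is (cf. Flaspohler et al., 2020)

$$
VOI(b,a)=\sum_oP(o|b,a)V^*(b^{a,o})-V^*(b^a).
$$

This is the closed-loop model advantage of Wei (2024), evaluated at $V^*$.

### 2.2 Active Inference

Write $H$ for entropy in nats. The information gain and transition entropy are

$$
IG(b,a)=H(b^a)-\sum_oP(o|b,a)H(b^{a,o}),\qquad TE(b,a)=\sum_sb(s)H[P(s'|s,a)].
$$

Following Wei (2024), an EFE planner solves a belief MDP with the open-loop transition $b\mapsto b^a$. We study the family

$$
R^\beta(b,a)=R(b,a)+\beta\,[IG(b,a)-TE(b,a)],\qquad Q^\beta(b,a)=R^\beta(b,a)+\gamma\max_{a'}Q^\beta(b^a,a').
$$

Its advantage function is $A^\beta$. The policy $\pi^\beta$ is greedy for $Q^\beta$ at the current posterior.

The case $\beta=0$ is the naive open-loop planner. For $\beta>0$ we obtain EFE with the state-action log preference $R(s,a)/\beta-H[P(s'|s,a)]$. If all transitions have the same entropy, for example if they are deterministic, this is the usual EFE with temperature parameter $\lambda=1/\beta$.

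## 3 A Random Ensemble of POMDPs

Fix a branching number $d$. A *type* $z$ specifies, for each action, a reward $R(z,a)\in[0,1]$ and a distribution $K(j,o|z,a)$ on $\{1,\dots,d\}\times\mathcal O$. Fix a distribution $\rho$ on types. Under $\rho$, the rewards and kernels of all actions may be arbitrarily dependent.

Each of $N$ states $s$ independently draws a type $z_s\sim\rho$ and $d$ uniformly random successors. Action $a$ earns $R(z_s,a)$. With probability $K(j,o|z_s,a)$, it moves to successor $j$ and emits $o$. This is a partially observed version of the sparse random MDPs often called Garnets (cf. Archibald et al., 1995). The agent is given the entire realized instance.

As $N\to\infty$, the states reachable from the support of a belief form a *forest* of disjoint $d$-ary trees with independent types.

**Proposition 3.1.** *(Finite instances) Let $b$ have at most $e^{3\sqrt T}$ states in its support, and let $N\ge e^{CT\log T}$. The finite instance and the forest can be coupled so that, with probability at least $1-T^{-2}$, their values $Q^*$ and $Q^\beta$ agree within $O(1/T)$ at $b$ and its one-step updates.*

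We therefore work in the forest. Each state has at most one parent, so independent random emission laws $P(o|s')$ can be included in the parent's type. For $d=1$, the forest also describes exactly a fixed unknown hypothesis facing a sequence of random tasks.

Draw $z\sim\rho$ and then $(j,o)\sim K(\cdot|z,a)$. Let $q_a$ be the law of $o$, and define

$$
r_a=\mathbb E R(z,a),\qquad I_a=I((z,j);o),\qquad h_a=H(j|z),\qquad \xi_a=\log\frac{K(j,o|z,a)}{q_a(o)}.
$$

The mean of $\xi_a$ is $\mu_a=I_a-h_a$, the net information supplied by action $a$. Write $\mathbf 1_s$ for a point belief. The reward rate of an agent that knows its initial state is

$$
g=(1-\gamma)\,\mathbb E V^*(\mathbf 1_s).
$$

**Assumption 3.2.** *(Nondegenerate ensemble)*

1. *Knowing the state is useful: $g\ge\max_ar_a+\Delta$ for a fixed $\Delta>0$.*
2. *Some action $a_0$ is informative and has deterministic transitions: $I_{a_0}>0$ and $h_{a_0}=0$.*
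3. *Whenever $\mu_a>0$, the law of $\xi_a$ has a nonzero absolutely continuous part.*

For example, draw emission laws from Dirichlet distributions, give two deterministic actions independent uniform rewards, and keep all mean rewards below $0.6$. Then $g\ge2/3$, and all three conditions hold.

Define the *price of information* and the *action gaps* by

$$
\kappa=\min_{a:\,\mu_a>0}\frac{g-r_a}{\mu_a},\qquad D_a=g-r_a-\kappa\mu_a. \tag{1}
$$

Thus $\kappa$ is the least reward forgone per net nat. We have $\min_aD_a=0$, and $D_a\ge\Delta$ whenever $\mu_a\le0$.

Assumption 3.2 is in force throughout, and $T$ is sufficiently large. Weights $\beta$ lie in a fixed bounded interval containing $[0,1/I_{a_0}]$, and hence $\kappa$. The constants $C,c$ and those in $O(\cdot)$ depend only on the ensemble, this interval and $\Delta$. Beliefs in our statements are fixed before the trees below them are drawn.

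## 4 Analyzing Values in Random POMDPs

Open-loop planners are simple to analyze, because a diffuse belief stays diffuse along every plan.

**Lemma 4.1.** *(Open-loop planners) If $\|b\|_\infty\le T^{-10}$, then with probability at least $1-e^{-T}$, for all $a$,*

$$
R^\beta(b,a)=r_a+\beta\mu_a+O(T^{-2}),\qquad A^\beta(b,a)=r_a+\beta\mu_a-\max_{a'}(r_{a'}+\beta\mu_{a'})+O(T^{-1}).
$$

The Bayes optimal agent is harder to analyze. It plans through the concentration of its belief, and it can exploit the realized instance. Nevertheless, its value has a simple form.

**Theorem 4.2.** *(Value is affine in entropy) For every belief supported on at most $e^{3\sqrt T}$ states,*

$$
\mathbb EV^*(b)=gT-\kappa H(b)+W(b),\qquad |W(b)|\le C\log T.
$$

*Proof sketch.* For the upper bound, we reveal the true state once its unnormalized posterior weight exceeds $T^{-4}$. Until then, rewards average out and each net nat costs at least $\kappa$. For the lower bound, the agent buys information at price $\kappa$ until a short list of states remains, and then identifies the state using $a_0$. ∎

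An observation carries $O(1)$ nats, so Theorem 4.2 alone says nothing precise about its value. We need to control differences of $W$. Let $S_b$ denote the surprisal $-\log b(s)$ of a state $s\sim b$. From now on fix

$$
(\log T)^5\le k\le T^{1/3},\qquad \epsilon=\frac{(\log T)^{5/2}}{\sqrt k}.
$$

**Lemma 4.3.** *(The remainder is locally constant) Let $b,b'$ have supports of size at most $e^{2\sqrt T}$ and entries at most $e^{-k/2}$. Suppose $S_b$ and $S_{b'}$ can be coupled to differ by at most $5\log T$ with probability at least $1-T^{-3}$. Then $|W(b)-W(b')|\le C\epsilon$.*

*Proof sketch.* Apply the same actions and observations to both beliefs for order $k$ steps. The random likelihoods smooth the surprisal distributions. After relabeling states and discarding negligible mass, one posterior dominates $1-o(1)$ times the other. The averaged value is convex and invariant under relabeling, so the two remainders differ by only a small fraction of the range of $W$. ∎

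## 5 Value of Information in Random POMDPs

### 5.1 Main Result: EFE Is the Bayes Optimal Advantage

**Theorem 5.1.** *Let $b$ have at most $e^{\sqrt T}$ states in its support and satisfy $\|b\|_\infty\le e^{-k}$. With probability at least $1-T^{-2}$ over the POMDP, for every action $a$,*

$$
VOI(b,a)=\kappa\,IG(b,a)+O(\epsilon), \tag{2}
$$

$$
A^*(b,a)=R^\kappa(b,a)-g+O(\epsilon)=A^\kappa(b,a)+O(\epsilon). \tag{3}
$$

For example, take the uniform belief on $M$ states, with $T=(\log M)^3$ and $k=\log M$. The error is then $O((\log\log M)^{5/2}/\sqrt{\log M})$. It tends to zero in absolute reward units, although the values being subtracted are of order $T$. It also tends to zero for any horizon with $(\log M)^2\le T\le\exp((\log M)^{1/6})$, taking $k=\min(\log M,T^{1/3})$.

Equation (2) gives one exchange rate for every sensor. The task affects the value of an observation only through $\kappa$, and the sensor affects it only through its mutual information. Equation (3) says that the EFE planner reproduces the Bayes optimal advantage of every action, including the suboptimal ones.

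### 5.2 The Optimality Gap as a Function of Temperature

With deterministic dynamics we can follow the planner over its whole lifetime, including the period in which its belief concentrates. Let $J(\pi)$ be the expected discounted task reward in a given instance.

**Theorem 5.2.** *Suppose that each action leads deterministically to its own successor, or that $d=1$. Suppose that, for each action, the random observation law $K(\cdot|z,a)$ has an atomless distribution. Let the prior be uniform on $M$ states, with $(\log T)^2\le\log M\le\sqrt T$. If action $a$ maximizes $r_a+\beta I_a$ with margin at least $\Delta$, then*

$$
\mathbb E\big[J(\pi^*)-J(\pi^\beta)\big]=\frac{D_a}{I_a}\log M+O\big(\sqrt{\log M\,\log T}\big).
$$

At $\beta=\kappa$ the maximizer has $D_a=0$, so the gap is $o(\log M)$. The naive planner selects the action with the highest mean reward. Its gap is of order $\log M$ whenever that action's $D_a$ is bounded away from zero. In that case, epistemic value removes all but a vanishing fraction of the naive planner's gap.

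## 6 Discussions

### 6.1 Episodes and Sophisticated EFE

The type distribution is unrestricted, so a single step can contain a structured planning problem. Let each type be an $n$-step POMDP on fixed finite spaces, with a fixed initial state and rewards in $[0,1/n]$. An action is now a deterministic closed-loop policy $\pi$ for one episode. The observation is $o_{1:n}$, and the branch is the hidden path $x_{1:n}$. By the chain rule,

$$
IG(b,\pi)-TE(b,\pi)=H(o_{1:n})-H(x_{1:n},o_{1:n}|s)=\mathbb E_\pi\sum_{t=1}^n(IG_t-TE_t),
$$

where $IG_t$ is the information gain about $(s,x_t)$ at the posterior reached within the episode. Whenever this ensemble satisfies Assumption 3.2, equation (3) becomes

$$
A^*(b,\pi)=\mathbb E_\pi\sum_{t=1}^n\big[R_t+\kappa(IG_t-TE_t)\big]-g+O(\epsilon).
$$

This is the objective of sophisticated inference (Friston et al., 2021), with the preferences of Section 2.2. Wei (2024) noted that a bonus appears to break Bayes optimality once planning is closed-loop. Here it supplies the value that information has in later episodes.

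### 6.2 Objective Specification in Active Inference

The price in (1) is the largest $\beta$ for which $g-r_a\ge\beta\mu_a$ holds for every action. At this weight, the best EFE reward of an uncertain agent equals the reward rate of an informed one. Wei (2024) assumes that the pragmatic gain from information outweighs the accompanying loss of epistemic value. The Bayes optimal temperature makes the analogous inequality tight.

The charge for transition entropy cannot be omitted. Consider an action that chooses a branch uniformly and displays it. Its information gain is $\log d$, but its Bayes optimal advantage is $r_a-g+O(\epsilon)$, with no epistemic credit. The reward-maximizing agent pays only for net reductions of entropy, as in active sensing objectives (Araya et al., 2010).

### 6.3 Scope

These are average-case results for sparse models whose state space is large compared with what can be visited within the horizon. Theorem 5.1 concerns diffuse beliefs. With stochastic transitions, we make no claim that open-loop planning remains optimal after the belief concentrates. We also leave open horizons comparable to the prior entropy, where we expect the price to depend on the belief.

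## 7 Conclusion

In large random POMDPs, Howard's value of information becomes a fixed multiple of Shannon's information gain, and the Bayes optimal advantage becomes that of an EFE planner. This derives EFE from reward maximization with bounded, generic payoffs, and it specifies both the temperature and the preferences.

## A Appendix

### A.1 Proofs for Section 3

**Proof of Proposition 3.1.** Expose successors from the support of $b$ to depth $n=\lceil3T\log T\rceil$. At most $n_1=e^{3\sqrt T}(d+1)^{n+1}$ states are exposed. The probability of a repeat is at most $n_1^2/N\le T^{-2}$. In the absence of a repeat, the exposure can be coupled identically to the forest. All rewards, including $R^\beta$, are bounded by a constant, so later steps contribute $O(T\gamma^{n-2})=O(1/T)$. ∎

### A.2 Proofs for Section 4

#### A.2.1 Helpful Identities

We omit pairs $(a,o)$ with $q_a(o)=0$, which almost surely never occur. Let $e^{-B}$ be the smallest remaining $q_a(o)$. Then $\xi_a\le B$ and $\mathbb Ee^{-\xi_a}\le d$, so $\xi_a$ has exponential tails.

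Distinct states have distinct children. The chain rule therefore gives

$$
H(b^a)=H(b)+TE(b,a),\qquad IG(b,a)-TE(b,a)=H[P(o|b,a)]-\sum_sb(s)H[K(\cdot|z_s,a)]. \tag{4}
$$

The probability $P(o|b,a)$ has mean $q_a(o)$ and variance at most $\|b\|_2^2\le\|b\|_\infty$. Bounding KL divergence by $\chi^2$ divergence, we obtain

$$
\mathbb E[IG(b,a)-TE(b,a)]=\mu_a-\mathbb E\,\mathrm{KL}[P(o|b,a)\,\|\,q_a]=\mu_a+O(\|b\|_\infty). \tag{5}
$$

For a nonnegative vector $w$, write $|w|$ for its sum. Its unnormalized update $w[a,o]$ gives child $j$ of $s$ the weight $w(s)K(j,o|z_s,a)/q_a(o)$. For a word $u$ whose letters are pairs $(a,o)$, define $w[u]$ by iteration. The posterior is $b^u=b[u]/|b[u]|$. If the denominator vanishes, let $b^u$ be a point belief.

Let $\Xi_u$ be a sum of independent variables, one for each letter $(a,o)$ of $u$, distributed as $\xi_a$ given $o$. Take it independent of $S_b$. Induction on the length of $u$ gives the many-to-one identity of branching random walks (see Shi, 2015):

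$$
\mathbb E\sum_sb[u](s)\,f(-\log b[u](s))=\mathbb Ef(S_b-\Xi_u). \tag{6}
$$

**Lemma A.1.** *Let $U(b)=\mathbb EV^*(b)-gT$.*

1. *$U$ is convex, invariant under relabeling, and $T$-Lipschitz in $\ell_1$. Also $U(\mathbf 1_s)=0$ and $-T\le U\le0$.*
2. *$V^*(b)$ and $Q^*(b,a)$ have variance at most $T^2\|b\|_2^2$.*
3. *$U(b)=\max_a\{r_a-g+\gamma\,\mathbb E\sum_oP(o|b,a)U(b^{a,o})\}+O(T\|b\|_2)$.*

*Proof.* A fixed map from histories to actions has value $\sum_sb(s)v_s$, where $v_s\in[0,T]$ depends only on the tree at $s$. Both $V^*$ and $Q^*$ are suprema of such sums, and the trees are i.i.d. This proves part 1.

Resampling the tree at $s$ changes either supremum by at most $Tb(s)$. The Efron–Stein inequality gives part 2.

Consequently $\mathbb E\max_aQ^*(b,a)$ is within $\sqrt{|\mathcal A|}\,T\|b\|_2$ of $\max_a\mathbb EQ^*(b,a)$. The children's trees are independent of the root types, and $gT=g+\gamma gT$. This gives part 3. ∎

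**Lemma A.2.** *Suppose $\mu_a>0$ and $H(b)\le T$, and play $a$ repeatedly from $b$. Let $s_t$ be the true state and $w_t$ the unnormalized posterior. Put $Z_t=|w_t|$ and $Y_t=\log w_t(s_t)$. For $\Lambda>1$, define*

$$
\tau=\inf\{t:Y_t\ge0\},\qquad \sigma=\inf\{t:Z_t\ge\Lambda\}.
$$

*Under the joint law of the instance and the trajectory, $Y$ is a random walk with steps distributed as $\xi_a$, and*

$$
\mathbb E\sigma\le\frac{H(b)+\log\Lambda+B}{\mu_a},\qquad \Pr(\sigma\le\tau)\le\frac{CT}{\Lambda},\qquad \Pr(Z_t\le x)\le x.
$$

*Proof.* Condition on the trajectory through time $t$ and all types at depths less than $t$. The types at depth $t$ remain i.i.d., which gives the random walk property. Since $\mathbb EY_0=-H(b)$, $Z_t\ge e^{Y_t}$ and steps are at most $B$, Wald's identity gives the first bound and also $\mathbb E\tau\le CT$.

The type of a state other than $s_t$ is independent of the next observation, so its weight is preserved in expectation. For $t<\tau$, the children of $s_t$ have total weight at most $e^B$. Hence $\mathbb EZ_{\sigma\wedge\tau}\le1+e^B\mathbb E\tau$, and Markov's inequality gives the second bound.

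Finally, $Z_t$ is the likelihood ratio of the observations against independent draws from $q_a$. Summing over sequences with $Z_t\le x$ gives the third bound. ∎

#### A.2.2 Main Results of Section 4

**Proof of Lemma 4.1.** Fix a plan of length at most $n=\lceil3T\log T\rceil$. Its predicted belief has entries at most $T^{-10}$ and is independent of the types at its own depth. The expected reward, the observation probabilities and the last sum in (4) are weighted averages of bounded i.i.d. variables. By Hoeffding's inequality, each is within $T^{-3}$ of its mean except with probability $2e^{-cT^4}$.

Take a union bound over the $e^{O(T\log T)}$ plans. By (4) and continuity of entropy, every action $a$ along every such plan earns $r_a+\beta\mu_a+O(T^{-2})$. Summing with discounts, and bounding the tail beyond $n$, proves the lemma. ∎

**Proof of Theorem 4.2.** We must bound $W=U+\kappa H$.

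*Upper bound.* Extend $U$ by $U(w)=|w|U(w/|w|)$ and $U(0)=0$. This extension is subadditive and vanishes on single atoms. Deleting entries can therefore only increase it.

Set $\eta=T^{-4}$ and $\theta=\kappa/(\Delta T)$, and define

$$
\phi(y)=\Delta T(1-e^{-\theta y}),\qquad \Phi(w)=\sum_sw(s)\,\phi\Big(\log\frac{\eta}{w(s)}\Big).
$$

Deleting entries larger than $\eta$ also increases $\Phi$. Since $\mathbb Ee^{\theta\xi_a}\le1+\theta\mu_a+C\theta^2$, for all $y\ge0$ and all $a$,

$$
\phi(y)-\gamma\,\mathbb E\phi(y-\xi_a)\le(1-e^{-\theta y})\Delta+e^{-\theta y}\kappa\max(\mu_a,0)+\frac CT\le g-r_a+\frac CT. \tag{7}
$$

The last step holds because both $\Delta$ and $\kappa\max(\mu_a,0)$ are at most $g-r_a$.

Let $w_0$ be $b$ with its entries above $\eta$ deleted. Given $w_t$, choose $a_t$ attaining the maximum in Lemma A.1(3) at $w_t/|w_t|$, or arbitrarily if $w_t=0$. Draw $o\sim q_{a_t}$ and fresh types. Obtain $w_{t+1}$ from $w_t[a_t,o]$ by deleting entries above $\eta$. Then $\mathbb E|w_t|\le1$ and $\|w_t\|_2^2\le\eta|w_t|$. Lemma A.1(3) gives the first inequality below, and (6) and (7) give the second:

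$$
\begin{aligned}
U(w_t)&\le-(g-r_{a_t})|w_t|+\gamma\,\mathbb E[U(w_{t+1})|w_t]+C\sqrt{|w_t|}/T,\\
\Phi(w_t)&\le(g-r_{a_t})|w_t|+\gamma\,\mathbb E[\Phi(w_{t+1})|w_t]+C|w_t|/T.
\end{aligned}
$$

Add them and iterate. Both functions are $O(T|w_t|)$, so the discounted terminal term vanishes. We get $U(b)\le U(w_0)\le-\Phi(w_0)+C$.

For $y\ge0$ we have $\phi(y)\ge\kappa y-Cy^2/T$. Also $\Pr(S_b>3\sqrt T+x)\le e^{-x}$, so $\mathbb ES_b^2\le CT$. Thus $\Phi(w_0)\ge\kappa H(b)-4\kappa\log T-C$, as required.

*Lower bound.* Play a minimizer $a$ in (1) until the time $\sigma$ of Lemma A.2, which the agent can compute. Take $\Lambda=T^{C_0}$.

Because $\mu_a>0$, there is a constant $c>0$ with $\mathbb Ee^{-c\xi_a}\le1$. By the maximal inequality for the supermartingale $e^{-cY_t}$, the walk falls below $-\log\Lambda$ after time $\tau$ with probability at most $\Lambda^{-c}$. For large $C_0$, Lemma A.2 then shows that

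$$
\mathcal L=\{s:w_\sigma(s)\ge1/\Lambda\}
$$

contains the true state with probability at least $1-1/T$. Moreover $|\mathcal L|\le\Lambda Z_\sigma\le e^B\Lambda^2$.

Next play $a_0$ for $n$ steps. Each listed state follows a deterministic path through fresh types. Write $K(o|z,a)$ for the observation marginal. The Bhattacharyya coefficient $\sum\sqrt{PP'}$ between the observation laws of two listed states has expectation $\nu^n$, where

$$
\nu=\sum_o\Big(\mathbb E\sqrt{K(o|z,a_0)}\Big)^2<1
$$

because $I_{a_0}>0$. If the true state is listed, maximum likelihood over $\mathcal L$ errs with probability at most $|\mathcal L|\nu^n$. This is at most $1/T$ for some $n=O(\log T)$.

Finally, follow the optimal policy for the decoded current state. The tree at the true current state is independent of everything used so far, so its optimal value has conditional mean $gT$. A decoding error costs at most $T$. Before $\sigma$, each reward has conditional mean $r_a$. Therefore

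$$
U(b)\ge-(g-r_a)\mathbb E\sigma-n-2\ge-\kappa H(b)-C\log T.\qquad∎
$$

**Proof of Lemma 4.3.** Call an event *overwhelming* if it fails with probability at most $T^Ce^{-ck}$. This is smaller than any fixed power of $1/T$.

Place $b$ and $b'$ on independent forests. Let $m=\lfloor c_0k\rfloor$, where the constant $c_0>0$ is small enough that $(|\mathcal A||\mathcal O|e^{2B})^m\le e^{k/4}$. All posteriors within $m$ steps have support at most $e^{3\sqrt T}$, so Theorem 4.2 applies to them.

For a word $u$ of length at most $m$, the roots contribute independently to $|b[u]|$. The contribution of $s$ has mean $b(s)$ and is at most $e^{Bm}b(s)$. The total variance is thus at most $e^{2Bm-k/2}$. By Chebyshev's inequality and a union bound, with overwhelming probability all such words satisfy

$$
\big||b[u]|-1\big|\le T^{-3},\qquad \|b^u\|_\infty\le e^{-k/4}, \tag{8}
$$

and likewise for $b'$.

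*Step 1: advance both beliefs.* Let $p$ be a posterior after fewer than $m$ steps, with $\|p\|_\infty\le e^{-k/4}$. Lemma A.1(3), (4) and (5) give

$$
W(p)=\max_a\Big\{-D_a+\sum_oq_a(o)\,\mathbb EW(p^{a,o})\Big\}+O(T^{-1/2}). \tag{9}
$$

Here we dropped $\gamma$ using $|U|\le C\sqrt T$. We also replaced $P(o|p,a)$ by $q_a(o)$, at cost $O(\|p\|_2\log T)$.

Generate a random word $u$ of length $m$ as follows. At each step choose $a_t$ attaining the maximum in (9) at the current update of $b$, and draw the observation independently from $q_{a_t}$. Apply the same word to $b'$. Iterating (9), and using $|W|\le C\log T$ where (8) fails, yields

$$
\begin{aligned}
W(b)&=\mathbb E\Big[W(b^u)-\sum_tD_{a_t}\Big]+O(m/\sqrt T),\\
W(b')&\ge\mathbb E\Big[W(b'^u)-\sum_tD_{a_t}\Big]-O(m/\sqrt T).
\end{aligned} \tag{10}
$$

The errors are $O(k^{-1/2})$, since $k\le T^{1/3}$.

Call a letter $(a,o)$ *smooth* if the law of $\xi_a$ given $o$ has a nonzero absolutely continuous part. The first line of (10) gives $\mathbb E\sum_tD_{a_t}\le C\log T$. Since $D_a\ge\Delta$ when $\mu_a\le0$, at least $m/2$ actions have $\mu_{a_t}>0$, except with probability $O(\log T/k)$. By Assumption 3.2(3), each such action produces a smooth letter with conditional probability at least $e^{-B}$.

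Call a word *good* if it has at least $e^{-B}m/4$ smooth letters. By Azuma's inequality, $u$ is good except with probability $O(\log T/k)$.

*Step 2: smoothing.* Fix a good word $u$. We claim that for $\alpha=C(\log T)^{3/2}/\sqrt k$, all measurable $F:\mathbb R\to[0,1]$ and all $|x|\le6\log T$,

$$
\mathbb EF(\Xi_u+x)\le e^\alpha\,\mathbb EF(\Xi_u)+T^{-3}. \tag{11}
$$

We use the binomial noise estimate familiar from differential privacy (Dwork et al., 2006).

Let $f$ be the density of the absolutely continuous part for a smooth letter. By continuity of translation in $L^1$, the function $f_\zeta(y)=\min\{f(y),f(y+\zeta)\}$ has integral at least $c$ whenever $|\zeta|\le c$. The letter's law dominates $\frac12[f_\zeta(y)+f_\zeta(y-\zeta)]\,dy$. Hence, with probability at least $c$, its variable can be generated as another variable plus $\zeta$ times an independent fair bit.

Take $\zeta=x/\ell$, with an integer $\ell=O(\log T)$ large enough that $|\zeta|\le c$. Then $\Xi_u=X+\zeta X'$, where, conditionally on $X$ and a random count $n$, the variable $X'$ is $\mathrm{Binomial}(n,1/2)$. With overwhelming probability $n\ge ck$.

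Except with probability $2T^{-8}$, we have $|X'-n/2|\le2\sqrt{n\log T}$. Within distance $\ell$ of that range, consecutive binomial probabilities have ratio $1+O(\sqrt{\log T/n})$. Shifting $X'$ by $\ell$ therefore changes each probability in the range by a factor at most $e^\alpha$. This proves (11). Note that $T^{-1}\le\alpha\le C/\log T$.

*Step 3: compare the numbers of large entries.* Let $G(y)$ and $G'(y)$ count the entries of $b[u]$ and $b'[u]$ that are at least $e^{-y}$. Put $F_y(x)=e^{x-y}\mathbb 1\{x\le y\}$. By (6),

$$
e^{-y}\,\mathbb EG(y)=\mathbb EF_y(S_b-\Xi_u).
$$

Condition on the coupled surprisals and apply (11) with shift $S_b-S_{b'}-\alpha$. This gives

$$
e^{-y}\,\mathbb EG'(y)\le e^\alpha\,\mathbb EF_y(S_b-\alpha-\Xi_u)+2T^{-3}=e^{-y}\,\mathbb EG(y+\alpha)+2T^{-3}.
$$

Root $s$ contributes at most $e^{Bm}b(s)$ to $e^{-y}G(y)$. As in (8), with overwhelming probability $e^{-y}G(y)$ and $e^{-y}G'(y)$ are within $T^{-3}$ of their means, simultaneously for all words and all $y\in\alpha\mathbb Z\cap[0,T+2]$. Rounding up to this grid, we obtain for every good word

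$$
G'(y)\le G(y+2\alpha)+CT^{-3}e^y\qquad(0\le y\le T). \tag{12}
$$

*Step 4: match entries and use convexity.* Assume (8) and (12). Process the positive entries of $b'[u]$ in decreasing order. Match each, if possible, to an unused entry of $b[u]$ at least $e^{-2\alpha}$ times as large.

Suppose an entry of size $e^{-y}$, with $y\le T$, is left unmatched. Then all $G(y+2\alpha)$ eligible partners have been used. By (12), at most $CT^{-3}e^y$ entries have been left unmatched so far. Each unit interval of $y$ therefore contributes unmatched mass $O(T^{-3})$. Entries below $e^{-T}$ have total mass at most $e^{3\sqrt T-T}$. The total unmatched mass is thus $O(T^{-2})$.

Condition $b'^u$ on its matched entries, and relabel them by their partners. Call the resulting belief $p$. The Lipschitz bound on $U$ and the chain rule for entropy give $W(p)=W(b'^u)+O(1/T)$.

By the matching and (8), $b^u\ge(1-3\alpha)p$ entrywise. Hence $b^u=(1-3\alpha)p+3\alpha p'$ for a belief $p'$ supported within the support of $b^u$. The entropy of this mixture exceeds the average entropy of its components by at most the binary entropy $H_2(3\alpha)$. Convexity of $U$ and Theorem 4.2 now give

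$$
W(b^u)\le(1-3\alpha)W(p)+3\alpha W(p')+\kappa H_2(3\alpha)\le W(b'^u)+C\alpha\log T.
$$

This holds simultaneously for all good words, so it applies to the random word of Step 1 whenever that word is good. Subtracting the two lines of (10),

$$
W(b)-W(b')\le C\alpha\log T+C(\log T)^2/k+Ck^{-1/2}\le C\epsilon.
$$

Exchanging $b$ and $b'$ completes the proof. ∎

### A.3 Proofs for Section 5

**Proof of Theorem 5.1.** Let $b'$ be one of the updates $b^a$ or $b^{a,o}$. It assigns child $j$ of $s$ the mass $b(s)X_{sj}/Z$, where $Z$ normalizes. The vectors $(X_{sj})_j$ are i.i.d., with $\sum_jX_{sj}\le e^B$ and $\mathbb E\sum_jX_{sj}=1$. We verify the hypotheses of Lemma 4.3.

For integers $0\le i\le T$, define

$$
E_i=\{s:\lfloor-\log b(s)\rfloor=i\},\qquad m_i=\sum_{s\in E_i}b(s)\sum_jX_{sj}\mathbb 1\{X_{sj}\ge T^{-4}\}.
$$

Then $\mathbb Em_i\ge(1-dT^{-4})b(E_i)$, and both $m_i$ and $Z$ have variance at most $e^{2B-k}$. With overwhelming probability, $|Z-1|\le T^{-4}$ and $m_i\ge\mathbb Em_i-T^{-5}$ for all $i$. The sets $E_i$ omit at most $e^{\sqrt T-T}$ of the mass of $b$, so

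$$
\sum_i\min\{b(E_i),m_i/Z\}\ge1-T^{-3}.
$$

Every child counted in $m_i$ has surprisal within $5\log T$ of that of every state in $E_i$. This supplies the required coupling. Also $\|b'\|_\infty\le2e^{B-k}\le e^{-k/2}$, and the support grows by a factor at most $d$. Lemma 4.3 gives $W(b')=W(b)+O(\epsilon)$.

By Lemma A.1(2), $V^*(b)$ is within $1/T$ of $gT+U(b)$ with overwhelming probability. The same holds for $b'$, by conditioning on the root types. Thus, simultaneously for all these updates,

$$
V^*(b')-V^*(b)=\kappa\,[H(b)-H(b')]+O(\epsilon). \tag{13}
$$

Average (13) over $b'=b^{a,o}$, and subtract (13) for $b'=b^a$. This proves (2).

For (3), write

$$
A^*(b,a)=R(b,a)-(1-\gamma)V^*(b)+\gamma\sum_oP(o|b,a)\,[V^*(b^{a,o})-V^*(b)].
$$

Theorem 4.2 gives $(1-\gamma)V^*(b)=g+O(T^{-1/2})$. By (13) and (4), the sum is $\kappa(IG-TE)+O(\epsilon)$. Hence $A^*=R^\kappa-g+O(\epsilon)$. Finally, $\max_a(r_a+\kappa\mu_a)=g$, so Lemma 4.1 gives $A^\kappa=R^\kappa-g+O(1/T)$. ∎

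**Proof of Theorem 5.2.** Put $L=\log M$ and $\omega=\sqrt{L\log T}$. Here $TE=0$, and $\mu_{a'}=I_{a'}>0$ for every action $a'$. Let $t_0=\lfloor(L-C_1\omega)/I_a\rfloor$ for a large constant $C_1$.

*The diffuse phase.* Consider playing $a$ until $t_0$, in the notation of Lemma A.2. By Bernstein's inequality there is a constant $C_2$, independent of $C_1$, such that except with probability $T^{-13}$,

$$
|Y_t+L-tI_a|\le C_2\omega\quad\text{for all }t\le t_0. \tag{14}
$$

Take $C_1\ge C_2+23$. We have $b_t(s_t)=e^{Y_t}/Z_t$ and $\Pr(Z_t\le T^{-13})\le T^{-13}$. Since $s_t$ has conditional law $b_t$,

$$
\Pr(\|b_t\|_\infty>T^{-10})\le T^{10}\Pr(b_t(s_t)>T^{-10})\le2T^{-3}.
$$

Each $b_t$ is independent of the types at depths $t$ and beyond. By Lemma 4.1 and the margin, $\pi^\beta$ would choose $a$ at all these beliefs, except with probability $O(T^{-2})$. We may therefore replace its first $t_0$ actions by $a$. Since $t_0^2/T=O(1)$,

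$$
\mathbb EJ(\pi^\beta)-gT=-(g-r_a)t_0+\gamma^{t_0}\big(\mathbb EV^{\pi^\beta}(b_{t_0})-gT\big)+O(1), \tag{15}
$$

where $V^{\pi^\beta}$ denotes task value. The bracket is nonpositive because $U\le0$. We show that it is at least $-C\omega$.

*Identification.* By (14) and Lemma A.2 with $\Lambda=T^5$, except with probability $O(T^{-4})$ we have $Z_{t_0}\le T^5$ and $Y_{t_0}\ge-C\omega$. The states of weight at least $e^{-C\omega}$ then form a list of size $e^{O(\omega)}$ containing the true state.

Subsequent actions can depend on deeper types, so we need a bound that holds for all policies. Fix two listed states. Transitions are deterministic, so by induction the Bhattacharyya coefficient of their next $n$ observations, under any policy, is at most the largest product of one-step coefficients along an action sequence.

Let $\chi_{a'}$ be the one-step coefficient for two independent types under action $a'$. Atomlessness gives $\chi_{a'}<1$ almost surely. Hence $\sum_{a'}\mathbb E\chi_{a'}^{\ell}\le1/2$ for some constant $\ell\ge1$. The expected largest product is at most

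$$
\Big(\sum_{a'}\mathbb E\chi_{a'}^{\ell}\Big)^{n/\ell}\le2^{-n/\ell}.
$$

For a suitable $n=O(\omega)$, maximum likelihood over the list therefore errs with probability $O(T^{-4})$. Put $t_1=t_0+n$ and $e_t=1-\|b_t\|_\infty$. A correct estimate can be propagated deterministically, so $\mathbb Ee_t=O(T^{-4})$ for all $t\ge t_1$.

*Exploitation.* Write $v(s)=V^*(\mathbf 1_s)$ and $v(s,a')=Q^*(\mathbf 1_s,a')$. Open-loop plans attain these values. Let $\hat s_t$ be a most likely state under $b_t$. Along any plan from $b_t$, each expected reward is within $e_t$ of the reward obtained from $\hat s_t$. Each information gain is at most $H_2(e_t)+e_t\log|\mathcal O|\le C\sqrt{e_t}$. Thus

$$
|Q^\beta(b_t,a')-v(\hat s_t,a')|\le CT\sqrt{e_t}\quad\text{for all }a'.
$$

For $t\ge t_1$, the greedy action consequently satisfies

$$
\mathbb E[v(s_t)-v(s_t,a_t)]\le CT\sqrt{\mathbb Ee_t}+T\,\mathbb Ee_t=O(1/T).
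$$

Telescoping the Bellman equation for $v$, the expected return from $t_1$ is at least $\mathbb Ev(s_{t_1})-C$.

It remains to bound $\mathbb Ev(s_{t_1})$. For $d=1$ it equals $gT$. For $d\ge2$ we use an argument of Dekking and Host (1991). The value $v(s)$ is at least the largest value of its children minus one. Its distribution function $F$ therefore satisfies $F(x-1)\le F(x)^2$. For a median $x_0$ and integers $i\ge0$, this gives

$$
1-F(x_0+i)\le2^{-i},\qquad F(x_0-1-i)\le2^{-2^i}.
$$

The first bound implies $gT\le x_0+2$. By the second and a union bound, the minimum of $v$ over the $d^n$ descendants of $s_{t_0}$ at time $t_1$ has expectation at least $gT-Cn$. Hence

$$
\mathbb EV^{\pi^\beta}(b_{t_0})\ge\gamma^n(gT-Cn)-C\ge gT-C\omega.
$$

Equation (15) now gives $\mathbb EJ(\pi^\beta)=gT-(g-r_a)L/I_a+O(\omega)$. Theorem 4.2 gives $\mathbb EJ(\pi^*)=gT-\kappa L+O(\log T)$. Their difference is $(D_a/I_a)L+O(\omega)$. ∎
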